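\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Zr{{\mathbb Z}}
\def\Fc{{\mathcal F}}
\def\Mc{{\mathcal M}}
\def\Sc{{\mathcal S}}
\def\one{{\mathbf 1}}
\def\ep{\varepsilon}
\def\hmu{\widehat\mu}

\begin{document}
\title{A Universal Law of Large Numbers for Law Invariant Coherent Risk Measures under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct one substitute for the sample distribution along which every law invariant coherent risk measure converges almost surely to its true value. The observations may form any stationary strongly mixing sequence with integrable negative part. Neither a mixing rate nor an Orlicz space is needed. On classes of laws that contain the finitely supported ones and are stable under trimming, a monotone cash additive risk measure can be estimated from all strongly mixing sequences if and only if it is continuous under trimming, and then the same substitute estimates it. The method also shows that, under stationarity and strong mixing, every weakly consistent estimator can be replaced by a strongly consistent one. For ergodic sequences there is a coherent risk measure with no consistent estimator.
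\end{abstract}

\maketitle

\section{Introduction and Notation}

Throughout, $(\xi_t)_{t\in\Zr}$ is a stationary sequence on a probability space $(\Omega,\Fc,\Pr)$, with values in a complete separable metric space $E$. Its marginal law is $\mu$. We observe $\xi_1,\ldots,\xi_N$ and write $\mu_N=\frac1N\sum_{t=1}^N\delta_{\xi_t}$ for the sample distribution. An \emph{estimator} is a sequence of Borel functions $S_N$ defined on $E^N$. The sequence $(\xi_t)$ is \emph{strongly mixing} if
$$
\alpha(n)=\sup\big\{|\Pr[B\cap F]-\Pr[B]\Pr[F]| \ \big|\ B\in\sigma(\xi_t,t\le 1-n),\ F\in\sigma(\xi_t,t\ge1)\big\}
$$
tends to zero, see \cite{Bradley}. Such a sequence is ergodic. We never assume anything about the speed of this convergence.

Positive values stand for losses. A law $\nu$ on $\Rr$ has the quantile function $q_\nu(u)=\inf\{x\mid \nu(-\infty,x]>u\}$, $0<u<1$, and we put $q=q_\mu$. For a nonempty set $\Sc$ of nondecreasing probability densities on $(0,1)$ and a penalty $c\colon\Sc\to[0,\infty)$ let
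\begin{equation}\label{rho}
\rho(\nu)=\sup_{h\in\Sc}\Big(\int_0^1q_\nu h-c(h)\Big).
\end{equation}
We also write $\rho(\eta)$ if $\eta$ has law $\nu$. Every normalised law invariant convex risk measure on $L^\infty$ has this form, and the coherent ones are obtained with $c=0$, see \cite{Kusuoka,JST}. Each $h\in\Sc$ is at most $2$ on $(0,1/2]$. Hence \eqref{rho} defines $\rho(\eta)\in(-\infty,+\infty]$ as soon as $\Er[\eta^-]<\infty$. For unbounded variables we always use this extension.

Delbaen \cite{Delbaen} asks how $\rho$ can be defined on a sample, and whether the outcome converges to $\rho(\mu)$. He shows that $\rho(\mu_N)\to\rho(\mu)$ almost surely for independent observations if $\rho$ is coherent, its scenario set lies in an Orlicz space $L^\Phi$, and $\xi_1$ lies in the heart of the conjugate space $L^\Psi$. Under a compactness assumption on the scenarios, $\xi_1\in L^\Psi$ is enough. Shapiro \cite{Shapiro} treats convex risk measures on $L^p$. Kr\"atschmer, Schied and Z\"ahle \cite{KSZ} treat convex risk measures on Orlicz hearts, and Gao and Xanthos \cite{GX} order continuous functionals on Orlicz spaces. The last two papers allow ergodic data. Results for strongly mixing data, with assumptions or bounds that involve the size of $\alpha(n)$, are in \cite{Zahle,LT}.

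Finiteness of $\rho(\mu)$ alone does not make $\rho(\mu_N)$ converge. Let $\rho_0$ be the coherent risk measure with the densities $1-\sqrt t+t^{-1/2}\one_{(1-t,1)}$, $0<t\le 1$. For $\eta\ge0$ we have
\begin{equation}\label{rho0}
a\le\rho_0(\eta)\le 4a,\qquad\text{where } a=\sup_{x>0}x\sqrt{\Pr[\eta\ge x]}.
\end{equation}
For the first inequality take $t=\Pr[\eta\ge x]$. For the second, note that the quantile of $\eta$ at $1-u$ is at most $a/\sqrt u$. Now take independent observations with $\Pr[\xi_1>x]=x^{-2}$, $x\ge1$. Then $\rho_0(\mu)\le4$, whereas $\rho_0(\mu_N)\ge\xi_N/\sqrt N$ is almost surely unbounded.

For independent nonnegative data there is an easy repair, in the spirit of Donoho's one-sided inference \cite{Donoho}. One replaces the largest $\lfloor N^{2/3}\rfloor$ observations by zero, so that the resulting law is eventually stochastically smaller than $\mu$. This uses a known speed of convergence of $\mu_N$, and strong mixing provides no such speed. We prove the following.

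\begin{itemize}
\item There is a finitely supported law $\hmu_N$, computed from $\xi_1,\ldots,\xi_N$ alone, such that almost surely $\rho(\hmu_N)\to\rho(\mu)$ for all coherent $\rho$ of the form \eqref{rho}. The only assumptions on the stationary sequence are strong mixing and $\Er[\xi_1^-]<\infty$ (Theorem \ref{main}).
\item Consider a monotone cash additive risk measure on a class of laws that contains the finitely supported ones and is stable under trimming, as defined below. It has a consistent estimator for all strongly mixing sequences with marginal in this class if and only if it is continuous under trimming. In that case $\rho(\hmu_N)$ is such an estimator (Theorem \ref{char}).
\item For stationary strongly mixing sequences, any estimator that converges in probability to a constant can be replaced by one that converges almost surely. The constant may depend on the whole law of the process (Theorem \ref{weakstrong}).
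\item Strong mixing cannot be weakened to ergodicity in Theorem \ref{main}. No estimator of $\rho_0$ is consistent for all ergodic sequences (Theorem \ref{erg}).
\end{itemize}
To our knowledge the first three statements are new. They concern existence: we give no speed of convergence and do not propose $\hmu_N$ for numerical work. Since they use a different estimator and strong mixing, they do not contain the Orlicz space theorems quoted above.

We need three more notions. Following \cite{Trim}, a probability $\nu$ is an \emph{$\ep$-trimming} of $\mu$, $0\le\ep<1$, if $(1-\ep)\nu\le\mu$. An example is the law of $\xi_1$ conditioned on an event of probability $1-\ep$. An $\ep$-trimming satisfies $|\nu(A)-\mu(A)|\le\ep$ for all Borel sets $A$. On $\Rr$ the distribution functions satisfy $(1-\ep)F_\nu\le F_\mu\le\ep+(1-\ep)F_\nu$, and therefore
\begin{equation}\label{sandwich}
q\big((1-\ep)u\big)\le q_\nu(u)\le q\big(\ep+(1-\ep)u\big),\qquad 0<u<1.
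\end{equation}
A functional $T$ with values in $[-\infty,+\infty]$ is \emph{continuous under trimming} at $\mu$ if $T(\nu_n)\to T(\mu)$ whenever $\nu_n$ is an $\ep_n$-trimming of $\mu$ and $\ep_n\to0$.

Two laws are \emph{$r$-close} if they are the laws of two random variables whose distance is almost surely at most $r$. We call $T$ \emph{Lipschitz} if $T(\nu)\le T(\nu')+r$ for all $r$-close $\nu,\nu'$. Every law invariant, monotone and cash additive risk measure is Lipschitz. In particular \eqref{rho} is.

Besides the ergodic theorem we use the maximal ergodic inequality, \cite{Krengel}. If $(g_t)_{t\in\Zr}$ is stationary and nonnegative and $\lambda>0$, then
\begin{equation}\label{max}
\lambda\,\Pr\Big[\sup_{n\ge1}\frac1n\sum_{t=1}^ng_t>\lambda\Big]\le\Er[g_1].
\end{equation}
By time reversal the same holds for the backward averages $\frac1n\sum_{t=2-n}^{1}g_t$.

\section{Main Result}

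The law $\hmu_N$ will be selected from a countable list of candidates, each of which is tested on the data. A correct candidate passes its test with probability one, as in the tests of power one of Robbins \cite{Robbins}. A clearly wrong candidate passes with a probability bounded away from one. With independent data we would repeat the $j$-th test $j$ times and apply the Borel--Cantelli lemma. The next two lemmas replace this argument. In the first one the probabilities $\Pr[F_j]$ are not assumed to be summable, or even small.

\begin{lemma}\label{BC}
Suppose that $(\xi_t)$ is strongly mixing. Let $F_j\in\sigma(\xi_t,t\ge1)$ and $B_j\in\sigma(\xi_t,t\le1-j)$ satisfy
$$
\sum_{j\ge1}\Pr[F_j\triangle B_j]<\infty\qquad\text{and}\qquad\limsup_j\Pr[F_j]<1.
$$
Then almost surely only finitely many of the $F_j$ occur.
\end{lemma}
{\bf Proof. } Put $r_J=\sum_{j\ge J}\Pr[F_j\triangle B_j]$ and $\gamma_J=\alpha(J)+2r_J$. The sequence $\gamma_J$ decreases to $0$. Let $F$ be a finite union of events $F_j$ with $j\ge J$, and let $B$ be the union of the corresponding $B_j$. Then $\Pr[F\triangle B]\le r_J$, so that
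$$
\Pr[F]\le\Pr[F\cap B]+r_J\le\Pr[F]\Pr[B]+\alpha(J)+r_J\le\Pr[F]^2+\gamma_J.
$$
Consequently
\begin{equation}\label{gap}
\Pr[F]\le2\gamma_J\qquad\text{or}\qquad\Pr[F]\ge1-2\gamma_J.
\end{equation}
For all large $J$ we have $\gamma_J<1/6$ and $\sup_{j\ge J}\Pr[F_j]<1-2\gamma_J$. By \eqref{gap}, each single $F_j$ with $j\ge J$ then has probability at most $2\gamma_J$. Suppose a finite union of them has probability at most $2\gamma_J$. After adding one more event the probability is at most $4\gamma_J<1-2\gamma_J$, hence again at most $2\gamma_J$ by \eqref{gap}. By induction $\Pr[\bigcup_{j\ge J}F_j]\le2\gamma_J$, and this tends to $0$.\qed

\medskip
A \emph{word} is an element $w=(w_1,\ldots,w_n)$ of some $E^n$, $n\ge1$. We write $w[a,b]=(w_a,\ldots,w_b)$, and likewise $\xi[a,b]$. A \emph{test} is a set $W$ of words whose intersection with each $E^n$ is Borel. The event that the test is passed at some time is
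$$
W^+=\{\xi[1,n]\in W\text{ for some }n\ge1\}.
$$
We say that $W$ is \emph{typical} for $(\xi_t)$ if $\Pr[\xi[1,n]\in W]\to1$. This implies $\Pr[W^+]=1$.

Fix $j\ge1$ and put $\delta=1/(4j^4)$. A position $t$ in a word $w$ of length $n$ is \emph{good} for $W$ if there are $a,b$ with $1\le a\le t-j$ and $t\le b\le n$ such that
$$
w[a,t-j]\in W\qquad\text{and}\qquad w[t,b]\in W.
$$
The other positions are \emph{bad}. Let $DW$ be the test consisting of the words in which the proportion of bad positions is less than $\delta$. We set
$$
W_0=W,\qquad W_{k+1}=DW_k,\qquad W^{[j]}=W_{j^2}.
$$
This construction does not involve the law of the observations.

\begin{lemma}\label{amp}
For every stationary sequence, every test $W$ and every $j\ge1$ the following hold.

{\rm(a)} If $W$ is typical, then $W^{[j]}$ is typical.

{\rm(b)} There are $F\in\sigma(\xi_t,t\ge1)$ and $B\in\sigma(\xi_t,t\le1-j)$ such that
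$$
\Pr[F\triangle B]\le2j^{-2},\qquad\Pr\big[(W^{[j]})^+\setminus F\big]\le j^{-2},\qquad\Pr[F]\le\Pr[W^+]+j^{-2}.
$$
\end{lemma}
{\bf Proof. } (a) Looking only at subwords of a fixed length $l$, we see that the expected proportion of bad positions in $\xi[1,n]$ is at most $2\Pr[\xi[1,l]\notin W]+(2l+j)/n$. Letting first $n$ and then $l$ tend to infinity shows that this expectation tends to $0$. By Markov's inequality $DW$ is typical, and (a) follows by iteration.

(b) Put
$$
F(k)=W_k^+,\qquad B(k)=\{\xi[a,1-j]\in W_k\text{ for some }a\le1-j\},
$$
and let $G(k)=F(k)\cap B(k)$, $H(k)=F(k)\cup B(k)$. We claim that
\begin{equation}\label{chain}
\Pr[H(k+1)\setminus G(k)]\le4\delta=j^{-4}.
\end{equation}
Let $g_t$ be the indicator of the event that, in the two-sided sequence, a word of $W_k$ begins at time $t$ and a word of $W_k$ ends at time $t-j$. The sequence $(g_t)$ is stationary and $g_1=\one_{G(k)}$. If time $t$ is a good position for $W_k$ in some $\xi[a,b]$, then $g_t=1$.

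On $F(k+1)$, some forward average of $(g_t)$ therefore exceeds $1-\delta$. On $B(k+1)$ a word of $W_{k+1}$, say of length $n$, ends at time $1-j$. All positions up to $j$ in a word are bad, and so $j<\delta n$. Among the $n+j$ consecutive times ending at time $1$, fewer than $\delta n+j<2\delta n$ have $g_t=0$. So on $B(k+1)$ some backward average exceeds $1-2\delta$.

Let $M$ be the event that some forward average exceeds $1-2\delta$. The average of length one shows that $G(k)\subset M$. By \eqref{max}, $(1-2\delta)\Pr[M]\le\Pr[G(k)]$. Hence $\Pr[M\setminus G(k)]\le2\delta$. The same argument applies to backward averages, and \eqref{chain} follows.

From \eqref{chain} we get
$$
\Pr[F(k)\triangle B(k)]=\Pr[H(k)]-\Pr[G(k)]\le\Pr[H(k)]-\Pr[H(k+1)]+j^{-4}.
$$
The sum of the right hand sides over $0\le k<j^2$ is at most $2$. Thus for some $k<j^2$ the left hand side is at most $2j^{-2}$. For this $k$ take $F=F(k)$ and $B=B(k)$. Finally \eqref{chain} gives $\Pr[F(i+1)\setminus F(i)]\le j^{-4}$ for all $i$. Therefore both $\Pr[F(j^2)\setminus F]$ and $\Pr[F\setminus F(0)]$ are at most $j^{-2}$.\qed

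\medskip
The index $k$ in this proof depends on the unknown law. This does no harm, because only $W^{[j]}$ is applied to the data.

\begin{prop}\label{select}
Let $V_1,V_2,\ldots$ be tests and let $m(1),m(2),\ldots$ be positive integers, called their ranks. There is an estimator $j_N$ with values in $\{1,2,\ldots\}$ that has the following property. Suppose that $(\xi_t)$ is stationary and strongly mixing, and that the typical tests $V_j$ have unbounded ranks. Put $\pi_j=\Pr[V_j^+]$. Then almost surely
$$
m(j_N)\to\infty\qquad\text{and}\qquad\pi_{j_N}\to1.
$$
\end{prop}
{\bf Proof. } Call $j$ \emph{confirmed} by time $N$ if $j\le N$ and $\xi[1,n]\in V_j^{[j]}$ for some $n\le N$. Among the confirmed indices of largest rank, let $j_N$ be the smallest. If no index is confirmed, put $j_N=1$.

By Lemma \ref{amp}(a), almost surely every index of a typical test is confirmed at some time. So $j_N$ is eventually a confirmed index and $m(j_N)\to\infty$. The latter forces $j_N\to\infty$.

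Fix $\ep>0$ and let $I=\{j\mid\pi_j\le1-\ep\}$. For $j\in I$ let $F_j,B_j$ be the events of Lemma \ref{amp}(b) for $W=V_j$. For $j\notin I$ let them be empty. By Lemma \ref{BC} only finitely many $F_j$ occur. By the ordinary Borel--Cantelli lemma only finitely many of the events $(V_j^{[j]})^+\setminus F_j$, $j\in I$, occur. Hence almost surely only finitely many $j\in I$ are ever confirmed, and $\pi_{j_N}>1-\ep$ for large $N$. Now let $\ep$ run through a sequence tending to $0$.\qed

\medskip
We can now define $\hmu_N$. For each $m\ge2$ fix a finite or countable partition $\Pi_m$ of $E$ into nonempty Borel cells of diameter at most $1/m$. Fix also a point $x_A$ in each cell $A$. A \emph{candidate} is a pair $(m,p)$, where $p$ is a probability on $\Pi_m$ with finite support and rational weights. Enumerate the candidates. If $(m,p)$ is the $j$-th one, its rank is $m$ and its test $V_j$ consists of the words $(w_1,\ldots,w_n)$ with
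$$
\frac1n\sum_{t=1}^n\one_A(w_t)>\Big(1-\frac1m\Big)p(A)\qquad\text{for all }A\in\Pi_m\text{ with }p(A)>0.
$$
Let $(m_N,p_N)$ be the candidate with the index $j_N$ of Proposition \ref{select}, and put
$$
\hmu_N=\sum_{A\in\Pi_{m_N}}p_N(A)\,\delta_{x_A}.
$$
Only countably many laws can occur, so every function of $\hmu_N$ is measurable.

\begin{prop}\label{trim}
Let $(\xi_t)$ be stationary and strongly mixing. Almost surely $m_N\to\infty$, and there are $\ep_N\to0$ such that
\begin{equation}\label{cells}
(1-\ep_N)\,\hmu_N(A)\le\mu(A)\qquad\text{for all }A\in\Pi_{m_N}.
\end{equation}
In particular, for large $N$ the law $\nu_N=\sum_Ap_N(A)\,\mu(\,\cdot\mid A)$ is an $\ep_N$-trimming of $\mu$, and it is $1/m_N$-close to $\hmu_N$.
\end{prop}
{\bf Proof. } Given $m$, choose finitely many cells of $\Pi_m$ with positive $\mu$-measure whose union has measure larger than $1-1/m$. Normalise their masses and approximate the result by a rational probability $p$ on the same cells. If the approximation is good enough, then $(1-1/m)p(A)<\mu(A)$ for each of these cells. By the ergodic theorem the test of $(m,p)$ is typical. Proposition \ref{select} therefore applies.

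If $(m,p)$ is the $j$-th candidate, then \eqref{max} with $g_t=\one_A(\xi_t)$ gives $\pi_j(1-1/m)p(A)\le\mu(A)$ for every $A\in\Pi_m$. So \eqref{cells} holds with $1-\ep_N=\pi_{j_N}(1-1/m_N)$. As soon as $\ep_N<1$, every cell charged by $p_N$ has positive $\mu$-measure. Then $\nu_N$ is well defined and $(1-\ep_N)\nu_N\le\mu$. Since $\nu_N$ and $\hmu_N$ give the same mass to each cell, they are $1/m_N$-close.\qed

\medskip
The error in \eqref{cells} is relative, and it is uniform over all cells, however far out in the tail they lie. The next lemma shows that this is what risk measures need.

\begin{lemma}\label{cont}
Let $\rho$ be given by \eqref{rho}, and let $\xi$ have law $\mu$ with $\Er[\xi^-]<\infty$. Suppose that $\rho(\xi)=\infty$, or that $\rho(\lambda_0\xi)<\infty$ for some $\lambda_0>1$. Then $\rho$ is continuous under trimming at $\mu$. For coherent $\rho$ one of the two conditions always holds.
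\end{lemma}
{\bf Proof. } Let $\nu_n$ be $\ep_n$-trimmings of $\mu$ with $\ep_n\to0$, and let $h\in\Sc$. As $\ep$ decreases to $0$, the function $q((1-\ep)u)$ increases to $q(u)$ almost everywhere. Moreover $q^-(u/2)h(u)$ is integrable. By \eqref{sandwich} and monotone convergence, $\liminf_n\int q_{\nu_n}h\ge\int qh$. This gives $\liminf_n\rho(\nu_n)\ge\rho(\mu)$, which settles the case $\rho(\mu)=\infty$.

Suppose now that $\rho(\mu)<\infty$. Let $\nu$ be an $\ep$-trimming and $\lambda=1/(1-\ep)$. Put $h_\ep(v)=h(\lambda(v-\ep))$ for $v>\ep$, and $h_\ep(v)=0$ otherwise. Because $h$ is nondecreasing, $0\le h_\ep\le h$. Also $\int(h-h_\ep)=\ep$. Let $K\ge q^-(1/2)$. Then $(q^--K)^+$ vanishes outside $(0,1/2)$, and on this interval $h\le2$. By \eqref{sandwich} and a change of variables,
\begin{align*}
\int q_\nu h\le\lambda\int qh_\ep&\le\lambda\int qh+\lambda\int q^-(h-h_\ep)\\
&\le\lambda\int qh+\lambda\Big(K\ep+2\,\Er\big[(\xi^--K)^+\big]\Big).
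\end{align*}
Subtracting $c(h)$ and taking the supremum we obtain
$$
\rho(\nu)\le\rho(\lambda\xi)+\lambda\Big(K\ep+2\,\Er\big[(\xi^--K)^+\big]\Big).
$$
The function $\lambda\mapsto\rho(\lambda\xi)$ is convex and is finite at $1$ and at $\lambda_0$. Hence $\limsup_{\lambda\downarrow1}\rho(\lambda\xi)\le\rho(\xi)$. It follows that $\limsup_n\rho(\nu_n)\le\rho(\mu)+2\Er[(\xi^--K)^+]$, and we let $K\to\infty$. The last sentence of the lemma follows from positive homogeneity.\qed

\medskip
Together these statements give the main result.

\begin{theo}\label{main}
Let $(\xi_t)$ be a real valued, stationary and strongly mixing sequence with $\Er[\xi_1^-]<\infty$. Outside a single null set,
$$
\rho(\hmu_N)\to\rho(\mu)
$$
for every coherent risk measure $\rho$ of the form \eqref{rho}, whether $\rho(\mu)$ is finite or not. Outside the same null set the convergence holds for every convex $\rho$ of the form \eqref{rho} such that $\rho(\lambda\xi_1)<\infty$ for some $\lambda>1$.
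\end{theo}
{\bf Proof. } Fix an outcome for which the conclusion of Proposition \ref{trim} holds. Lemma \ref{cont} gives $\rho(\nu_N)\to\rho(\mu)$. Since $\rho$ is Lipschitz, $\rho(\nu_N)-1/m_N\le\rho(\hmu_N)\le\rho(\nu_N)+1/m_N$.\qed

\begin{rem}
Let $\widehat q_N$ be the quantile function of $\hmu_N$. By \eqref{sandwich}, almost surely for large $N$ and all $u\in(0,1)$,
$$
q\big((1-\ep_N)u\big)-1/m_N\le\widehat q_N(u)\le q\big(\ep_N+(1-\ep_N)u\big)+1/m_N.
$$
So $\widehat q_N\to q$ almost everywhere, and eventually $|\widehat q_N(u)|\le1+|q(u/2)|+|q((1+u)/2)|$. Dilations are bounded on rearrangement invariant Banach function spaces. Hence this majorant lies in every such space that contains $q$. Every law invariant order continuous functional on such a space therefore converges along $\hmu_N$. For Orlicz spaces and $\mu_N$, the corresponding statement is Theorem 2.2 of \cite{GX}.
\end{rem}

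\section{Two more general Results}

We first determine which functionals of the marginal can be estimated at all. The necessary condition already follows from consistency on a small class of sequences. Call $(\xi_t)$ a \emph{hidden Markov sequence} if $\xi_t=G(\zeta_t,U_t)$, where $(\zeta_t)$ is a stationary Markov chain on a finite or countable set with strictly positive transition probabilities, and $(U_t)$ is an iid sequence independent of $(\zeta_t)$. Such a chain is strongly mixing, and the independent noise does not increase $\alpha(n)$, see \cite{Bradley}. So hidden Markov sequences are strongly mixing.

A \emph{switch} with parameters $b\in[0,1)$ and $s\in(0,1)$ is the following stationary Markov chain on $\{0,1\}$. At each step it keeps its value with probability $1-s$. With probability $s$ it is drawn afresh, and then takes the value $1$ with probability $b$. Defeating an estimator by changes on ever longer time scales is a classical device, see for instance \cite{Ryabko,AN,OW}. Here it has to be done with prescribed marginals and without losing strong mixing.

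\begin{prop}\label{nec}
Let $\Mc$ be a class of laws on $E$ that contains all trimmings of its members, and let $T\colon\Mc\to[-\infty,+\infty]$ be arbitrary. Suppose that an estimator $S_N$ converges in probability to $T(\mu)$ for every hidden Markov sequence with marginal $\mu\in\Mc$. Then $T$ is continuous under trimming at every $\mu\in\Mc$.
\end{prop}
{\bf Proof. } Let $d$ be a metric for the topology of $[-\infty,+\infty]$. If the conclusion fails, there are $\mu\in\Mc$, $r>0$ and $\ep_k$-trimmings $\nu_k$ of $\mu$ with $\ep_k\to0$ and $d(T(\nu_k),T(\mu))>2r$. Let $\sigma$ be the product of $\mu$ and Lebesgue measure on $E\times[0,1]$, and put
$$
A_k=\Big\{(x,u)\ \Big|\ u<(1-\ep_k)\frac{d\nu_k}{d\mu}(x)\Big\}.
$$
Then $\sigma(A_k)=1-\ep_k$, and under $\sigma(\,\cdot\mid A_k)$ the first coordinate has law $\nu_k$. During the construction we pass to a subsequence of $(\nu_k)$ without changing the notation. We start with $\ep_1\le1/4$.

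By induction we construct hidden Markov sequences $(Z^k_t)$ with marginal $\sigma(\,\cdot\mid A_k)$. Their first coordinates are denoted by $\xi_t^k$. Let $(Z_t^1)$ be iid. Once $(Z_t^k)$ is defined, the hypothesis provides $n_k>n_{k-1}$, where $n_0=0$, such that
\begin{equation}\label{stage}
\Pr\big[d\big(S_{n_k}(\xi^k[1,n_k]),T(\nu_k)\big)>r\big]\le2^{-k}.
\end{equation}
Choose the next member of the subsequence so that $\ep_{k+1}\le2^{-k-2}/n_k$. Put
$$
b_k=\sigma(A_k^c\mid A_{k+1})\le2\ep_k\le2^{-k},\qquad s_k=2^{-k}/n_k.
$$
Let $(\zeta_t^k)$ be a switch with parameters $b_k,s_k$, independent of everything defined so far. Using fresh independent draws, define $Z_t^{k+1}$ as follows.
\begin{itemize}
\item If $\zeta_t^k=1$, draw it from $\sigma(\,\cdot\mid A_{k+1}\setminus A_k)$.
\item If $\zeta_t^k=0$ and $Z_t^k\in A_{k+1}$, put $Z_t^{k+1}=Z_t^k$.
\item If $\zeta_t^k=0$ and $Z_t^k\notin A_{k+1}$, draw it from $\sigma(\,\cdot\mid A_k\cap A_{k+1})$.
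\end{itemize}
Given $\zeta_t^k=0$, the law of $Z_t^{k+1}$ is $\sigma(\,\cdot\mid A_k\cap A_{k+1})$. By the choice of $b_k$ its unconditional law is $\sigma(\,\cdot\mid A_{k+1})$. The new sequence is hidden Markov with the chain $(\zeta^1_t,\ldots,\zeta^k_t)$. Here and below we discard the switches with $b_k=0$, which vanish identically. Moreover
\begin{equation}\label{agree}
\Pr\big[Z^{k+1}[1,n_k]\ne Z^k[1,n_k]\big]\le b_k+n_ks_k+2n_k\ep_{k+1}\le3\cdot2^{-k}.
\end{equation}

By \eqref{agree} and stationarity, almost surely each $Z_t^k$ is eventually constant in $k$. The limit $Z_t$ has law $\sigma$, so its first coordinate $\xi_t$ has law $\mu$. It is a fixed function of $\zeta_t=(\zeta_t^k)_{k\ge1}$ and of the fresh draws attached to time $t$, including $Z_t^1$. Since $\sum b_k<\infty$, the Markov chain $(\zeta_t)$ lives on the countable set of sequences with finitely many ones. Each of its transition probabilities is a product of positive factors, the $k$-th of which is at least $1-s_k$ for all large $k$. As $\sum s_k<\infty$, the product is positive. Thus $(\xi_t)$ is a hidden Markov sequence with marginal $\mu$.

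By \eqref{agree}, $\xi[1,n_k]=\xi^k[1,n_k]$ outside an event of probability $6\cdot2^{-k}$. Together with \eqref{stage} this shows that $d(S_{n_k}(\xi[1,n_k]),T(\mu))>r$ with probability at least $1-7\cdot2^{-k}$. This contradicts the hypothesis.\qed

\begin{theo}\label{char}
Let $\Mc$ be a class of laws on $E$ that contains all trimmings of its members, and let $T\colon\Mc\to[-\infty,+\infty]$. Assume one of the following.
\begin{itemize}
\item[(A)] $\Mc$ contains the finitely supported laws and $T$ is Lipschitz.
\item[(B)] $T$ is lower semicontinuous for weak convergence.
\item[(C)] $E$ is countable.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(i)] Some estimator converges in probability to $T(\mu)$ for every hidden Markov sequence with marginal $\mu\in\Mc$.
\item[(ii)] $T$ is continuous under trimming at every $\mu\in\Mc$.
\item[(iii)] Some estimator converges almost surely to $T(\mu)$ for every stationary strongly mixing sequence with marginal $\mu\in\Mc$.
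\end{itemize}
In case {\rm(A)} the estimator in {\rm(iii)} can be taken to be $T(\hmu_N)$.
\end{theo}
{\bf Proof. } Clearly (iii) implies (i), and (i) implies (ii) by Proposition \ref{nec}. Assume (ii). With the notation of Proposition \ref{trim}, almost surely $\nu_N\in\Mc$ for large $N$ and $T(\nu_N)\to T(\mu)$. In case (A) the Lipschitz property shows that $T(\hmu_N)$ has the same limit.

In the other two cases we use a lower envelope, as in \cite{Donoho}:
$$
S_N=\inf\{T(\nu)\mid\nu\in\Mc,\ \nu(A)=p_N(A)\text{ for all }A\in\Pi_{m_N}\}.
$$
This is a function of $j_N$ and hence an estimator. Since $\nu_N$ takes part in the infimum, $\limsup S_N\le T(\mu)$. Any law $\nu'_N$ that takes part in it is $1/m_N$-close to $\nu_N$, and $\nu_N\to\mu$ in total variation. So $\nu_N'\to\mu$ weakly, and in case (B) we get $\liminf S_N\ge T(\mu)$. In case (C) we let all cells be single points. Then $S_N=T(\nu_N)$ for large $N$.\qed

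\begin{rem}
Case (A) covers all law invariant, monotone and cash additive risk measures, convex or not. If any procedure estimates such a risk measure on $\Mc$ from all strongly mixing sequences, then $\hmu_N$ does. By monotonicity and \eqref{sandwich}, condition (ii) only has to be checked on two families of trimmings. With $U$ uniform on $(0,1)$ it reads
$$
\lim_{\ep\downarrow0}\rho\big(q((1-\ep)U)\big)=\rho(\mu)=\lim_{\ep\downarrow0}\rho\big(q(\ep+(1-\ep)U)\big).
$$
\end{rem}

\begin{rem}
The extra condition on convex risk measures in Theorem \ref{main} cannot simply be dropped, whatever the estimator. In \eqref{rho} take the densities $t^{-1}\one_{(1-t,1)}$ with the penalties $2(t^{-1/2}-1)$, $0<t\le1$. For $q(u)=(1-u)^{-1/2}$ we find $\rho(\mu)=2$. But $q(\ep+(1-\ep)u)=(1-\ep)^{-1/2}q(u)$, and this has infinite risk for every $\ep>0$. So on the class of nonnegative laws this $\rho$ fails (ii), and hence (i).
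\end{rem}

In Theorem \ref{char} weak and strong consistency turn out to be equivalent requirements. This is a general fact. For independent data it follows from a majority vote over many disjoint blocks, an idea familiar from \cite{NY}. Proposition \ref{select} gives it under strong mixing with no rate.

\begin{theo}\label{weakstrong}
Let $S_N$ be an estimator with values in a separable metric space $(Y,d)$. There is an estimator $S_N^*$ with the following property. If $(\xi_t)$ is stationary and strongly mixing, and $S_N(\xi[1,N])$ converges in probability to a point $y\in Y$, then $S_N^*(\xi[1,N])\to y$ almost surely.
\end{theo}
{\bf Proof. } Enumerate the triples $(m,n,z)$, where $n\ge m\ge1$ and $z$ belongs to a fixed countable dense subset of $Y$. Suppose that $(m,n,z)$ is the $j$-th triple. Its rank is $m$. Its test $V_j$ consists of the words $w$ of length $l\ge n$ such that $d(S_n(w[t,t+n-1]),z)<1/m$ for more than three quarters of the indices $t=1,\ldots,l-n+1$. Let $(m_N,n_N,z_N)$ be the triple selected by Proposition \ref{select}, and put $S_N^*=z_N$.

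Let $(\xi_t)$ be as in the statement. For the $j$-th triple put $r_j=\Pr[d(S_n(\xi[1,n]),z)<1/m]$. By the ergodic theorem $V_j$ is typical if $r_j>3/4$. Such triples exist for every $m$: take $d(z,y)<1/(2m)$ and $n$ large. On the other hand \eqref{max} gives $r_j\ge\frac34\pi_j$ for all $j$. By Proposition \ref{select}, almost surely $n_N\ge m_N\to\infty$ and $r_{j_N}>1/2$ for large $N$.

Given $\ep>0$, there is $n(\ep)$ such that $\Pr[d(S_n(\xi[1,n]),y)<\ep]>1/2$ for $n\ge n(\ep)$. Two events of probability larger than $1/2$ intersect. Hence every triple with $n\ge n(\ep)$ and $r_j>1/2$ satisfies $d(z,y)<\ep+1/m$. It follows that $z_N\to y$ almost surely.\qed

\section{The case of Ergodic Sequences}

The theorems of \cite{KSZ,GX} hold for all ergodic sequences, and one may hope that a cleverer choice of $\hmu_N$ would extend Theorem \ref{main} in the same way. This is not so. Call $(\xi_t)$ \emph{causal} if $\xi_t=G(U_t,U_{t-1},\ldots)$ for an iid sequence $(U_t)$ and a measurable function $G$. Causal sequences are stationary and ergodic, and even mixing in the sense of ergodic theory. A switch is causal, since its value is the outcome of the most recent fresh draw.

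\begin{theo}\label{erg}
Let $\rho_0$ be the coherent risk measure of \eqref{rho0}. No estimator converges in probability to $\rho_0(\mu)$ for all nonnegative causal sequences with $\rho_0(\mu)<\infty$.
\end{theo}
{\bf Proof. } Suppose that $S_N$ is such an estimator. Let $(J_t)$ be iid with $\Pr[J_t=k]=4^{-k}$ for $k\ge1$ and $\Pr[J_t=0]=2/3$. For $k\ge1$ let $(\zeta_t^k)$ be switches with parameters $b=1/100$ and $s_k$, independent of each other and of $(J_t)$. The numbers $s_k$ are chosen below. Put $\zeta_t^0=0$ and
$$
\xi_t=2^{J_t}\zeta_t^{J_t}.
$$
This sequence is causal. Whatever the $s_k$ are, $\Pr[\xi_t\ge x]\le\frac43bx^{-2}$ for $x>0$. So \eqref{rho0} gives $\rho_0(\mu)\le4\sqrt{4b/3}<1/2$.

Let $(\xi_t^k)$ be obtained from $(\xi_t)$ by freezing the switches with index $l\ge k$ at their values $\zeta_1^l$. Its law depends only on $s_1,\ldots,s_{k-1}$. Conditionally on the frozen values it is a causal sequence whose tail is at most $\frac43x^{-2}$, so its risk is finite. Almost surely some frozen switch, say the $l$-th, has the value $1$. The conditional marginal then gives mass $4^{-l}$ to the point $2^l$, and by \eqref{rho0} its risk is at least $1$. The hypothesis and dominated convergence yield $\Pr[S_n(\xi^k[1,n])>3/4]\to1$ as $n\to\infty$.

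We can therefore choose inductively $n_k>n_{k-1}$, where $n_0=0$, such that this probability is at least $1-2^{-k}$ for $n=n_k$, and then put $s_k=2^{-k}/n_k$. With this choice
$$
\Pr\big[\xi[1,n_k]\ne\xi^k[1,n_k]\big]\le n_k\sum_{l\ge k}s_l\le2\cdot2^{-k}.
$$
Hence $\Pr[S_{n_k}(\xi[1,n_k])>3/4]\to1$, although $\rho_0(\mu)<1/2$.\qed

\end{document}
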